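# A Lyapunov Function for Fictitious Play in 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger proved that in a nondegenerate $2\times n$ game all continuous time fictitious play paths converge to the set of Nash equilibria. We derive this theorem from a single identity: along any path, an explicit bounded function increases at twice the regret of the player who has two strategies. The proof needs no analysis of cycles, no uniqueness of solutions, and no tie-breaking rule. The same function yields a self-contained proof for discrete fictitious play in these games.

*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Best Response Dynamics, Lyapunov Function.

## 1 Introduction

Under *fictitious play*, proposed by Brown (1951), each of two players keeps choosing a best response to the average of the other's past choices. The process can be run in discrete time (FP) or in continuous time (CFP). It *approaches equilibrium* if the distance from the pair of averages to the set of Nash equilibria tends to zero.

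FP approaches equilibrium in zero-sum games (Robinson, 1951), in games with identical interests (Monderer and Shapley, 1996), and in nondegenerate $2\times2$ games (Miyasawa, 1961). It can fail to do so in $3\times3$ games (Shapley, 1964) and in degenerate $2\times2$ games (Monderer and Sela, 1996). Monderer and Sela (1997) settled CFP in nondegenerate $2\times3$ games and conjectured the result for nondegenerate $2\times n$ games. The conjecture was proved by Berger (2003, 2005), who also treated FP.

Berger projects the process to the plane and argues that a nonconvergent path must approach a closed polygon. He then excludes such polygons by similar triangles and an induction on the number of edges. Liang, Mohammadi, and Zhang (2026) study fictitious play with nonlinear evaluation of payoffs. Under additional assumptions on how the column player's payoffs cross, their analysis of basins and separatrices gives another geometric proof. A related planar method is Bendixson's criterion, which Ghosh (2026) adapts to two players with scalar actions and continuous, single-valued best responses. That hypothesis excludes the jumps of best responses that occur here.

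We keep Berger's projection and replace all of the planar geometry by one differentiation. Let $x$ be the weight on player 1's first strategy, and let $r$ be her *regret*, the amount she would gain by switching to a best response. We construct a piecewise linear function $G$ with nonzero slopes such that, in logarithmic time,

$$\frac{d}{dt}\big(G(x)-r\big)=2r .$$

It follows that $r$ tends to zero and that $G(x)$, hence $x$, converges. This gives the theorem for every absolutely continuous path, including paths that branch or whose switching times accumulate.

Differentiating a regret is a familiar step. In zero-sum games the sum of the two regrets is a Lyapunov function, see Hofbauer (1995) and Harris (1998). What appears to be new is the use of only one regret together with the correction $G$, which requires no relation between the two payoff matrices.

Section 2 contains the definitions. Section 3 proves Berger's theorem, and Section 4 treats discrete time.

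## 2 Fictitious Play

### 2.1 Notation

We follow Berger's notation. Player 1 has the $2\times n$ payoff matrix $A=(a_{ij})$ and player 2 has the $n\times 2$ payoff matrix $B=(b_{ji})$. Their mixed strategies $\mathbf p$ and $\mathbf q$ lie in the probability simplices $S_2$ and $S_n$, and their pure strategies earn $(A\mathbf q)_i$ and $(B\mathbf p)_j$. The sets of mixed best responses are $BR(\mathbf q)\subseteq S_2$ and $BR(\mathbf p)\subseteq S_n$. A Nash equilibrium is a pair with $\mathbf p\in BR(\mathbf q)$ and $\mathbf q\in BR(\mathbf p)$. We write $y^+=\max\{y,0\}$.

### 2.2 Discrete Fictitious Play

An FP starts at any $(\mathbf p(1),\mathbf q(1))\in S_2\times S_n$ and obeys

$$\mathbf p(t+1)-\mathbf p(t)=\frac{\mathbf b^1(t)-\mathbf p(t)}{t+1},\qquad \mathbf q(t+1)-\mathbf q(t)=\frac{\mathbf b^2(t)-\mathbf q(t)}{t+1} \tag{1}$$

for $t=1,2,\dots$, with arbitrary choices

$$\mathbf b^1(t)\in BR(\mathbf q(t)),\qquad \mathbf b^2(t)\in BR(\mathbf p(t)). \tag{2}$$

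### 2.3 Continuous Fictitious Play

A CFP is a locally absolutely continuous path in $S_2\times S_n$, defined for $t\ge t_0>0$, which satisfies $t\dot{\mathbf p}=\mathbf b^1-\mathbf p$ and $t\dot{\mathbf q}=\mathbf b^2-\mathbf q$ almost everywhere, with $\mathbf b^1,\mathbf b^2$ as in (2). Substituting $t_0e^t$ for $t$ gives the *best response dynamics*

$$\dot{\mathbf p}=\mathbf b^1-\mathbf p,\qquad \dot{\mathbf q}=\mathbf b^2-\mathbf q\qquad\text{for almost all } t\ge0. \tag{3}$$

We work with (3). Its right-hand sides are bounded, so its solutions are Lipschitz.

## 3 CFP in 2×n Games

As in Berger (2003), the game is *nondegenerate* if the entries within each column of $A$, and within each column of $B$, are distinct. In particular, $a_j:=a_{1j}-a_{2j}\neq0$ for all $j$.

**Theorem 1** (Berger) *In a nondegenerate $2\times n$ game, every CFP approaches equilibrium.*

*Proof* We use Berger's coordinates

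$$x=p_1,\qquad y=(A\mathbf q)_1-(A\mathbf q)_2=\sum_j a_jq_j .$$

Player 1's regret is

$$r=y^+-xy\ \ge\ 0,$$

and $r=0$ exactly when $\mathbf p\in BR(\mathbf q)$.

Player 2's payoffs are affine functions of $x$, no two of which agree at $0$ or at $1$. Hence the set $D$ of values of $x$ at which she has several best responses is a finite subset of $(0,1)$. On each component interval of $[0,1]\setminus D$ she has one fixed best response $j$. Let $G$ be the continuous function on $[0,1]$ with $G(0)=0$ whose slope on each such interval is the corresponding $a_j$. Put

$$W=G(x)-r .$$

Now fix a solution of (3), and set $u=b^1_1$ and $v=\sum_j a_jb^2_j$. Then, almost everywhere,

$$\dot x=u-x,\qquad \dot y=v-y, \tag{4}$$

and by (2),

$$u=1\ \text{ if } y>0,\qquad u=0\ \text{ if } y<0,\qquad v=G'(x)\ \text{ if } x\notin D. \tag{5}$$

In particular $y^+=uy$, so $r=(u-x)y=\dot x\,y$.

**Lemma 1** *$\dot W=2r$ almost everywhere.*

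*Proof* For almost all $t$,

$$\frac{d}{dt}\,y^+=u\dot y,\qquad \frac{d}{dt}\,G(x)=v\dot x .$$

Indeed, the first formula follows from (5) when $y\ne0$. When $\dot y=0$ both of its sides vanish, because $y^+$ is a Lipschitz function of $y$. The times with $y=0$ and $\dot y\neq0$ are isolated zeros of $y$, so there are only countably many. The same argument, with each point of $D$ in place of $0$, gives the second formula. By (4),

$$\dot W=v\dot x-(u-x)\dot y+\dot x\,y=\dot x\,(v-\dot y+y)=2\dot x\,y=2r. \qquad\square$$

Along the path, $W$ and $r$ are bounded Lipschitz functions of time. By Lemma 1, $W$ increases to a finite limit and $\int_0^\infty r\,dt<\infty$. If $L>0$ is a Lipschitz constant for $r$, then $r(t)^2\le 2L\int_t^\infty r\,ds$. Hence $r\to0$.

Therefore $G(x)=W+r$ converges, and $G$ is constant on the set of limit points of $x(t)$. This set is an interval. Since $G$ has nonzero slopes, it is a single point. Thus $\mathbf p(t)$ converges to some $\mathbf p^*$.

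If $j$ is not a best response to $\mathbf p^*$, then for large $t$ it is not a best response to $\mathbf p(t)$, so $\dot q_j=-q_j$ and $q_j\to0$. Every limit point $(\mathbf p^*,\mathbf q^*)$ of the path therefore has $\mathbf q^*\in BR(\mathbf p^*)$. It also has $\mathbf p^*\in BR(\mathbf q^*)$, because $r\to0$. As $S_2\times S_n$ is compact, the path approaches equilibrium. $\square$

*Remark* The choice of $W$ has a mechanical explanation. With $E=-W$, and away from the lines of indifference, (4) reads $\dot x=\partial E/\partial y$, $\dot y=-\partial E/\partial x-2y$. This is a Hamiltonian system with linear friction, and Lemma 1 is its energy balance.

## 4 FP in 2×n Games

Berger (2003) passes to discrete time through a result of Hofbauer and Sorin. With $W$ at hand one can argue directly. The device of using a band of levels that avoids finitely many exceptional values is standard in stochastic approximation, see Benaïm, Hofbauer, and Sorin (2005).

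**Theorem 2** (Berger) *In a nondegenerate $2\times n$ game, every FP approaches equilibrium.*

*Proof* Keep the notation of Section 3, with time as a subscript. The relations (5) still hold, and (4) becomes

$$\Delta x_t=\frac{u_t-x_t}{t+1},\qquad \Delta y_t=\frac{v_t-y_t}{t+1}, \tag{6}$$

where $\Delta$ is the forward difference. The points $z_t=(x_t,y_t)$ lie in the rectangle $K=[0,1]\times[-M,M]$, where $M=\max_j|a_j|$. Both $W$ and $r$ are Lipschitz functions on $K$. In the maximum norm, with $C=\max\{1,2M\}$,

$$\|z_s-z_t\|\le C\,(s-t)/t\qquad\text{for } s\ge t. \tag{7}$$

Define the error $e_t$ by

$$\Delta W_t=\frac{2r_t}{t+1}+e_t. \tag{8}$$

Let $Z=D\times\{0\}$, and let $T_\delta$ be the set of times at which $z_t$ has distance at least $\delta$ from every point of $Z$.

**Lemma 2** *For every $\delta>0$, $\sum_{t\in T_\delta}|e_t|<\infty$.*

*Proof* Call $t$ a *crossing* if the closed segment from $z_t$ to $z_{t+1}$ meets the axis $y=0$ or one of the vertical lines $x=d$ with $d\in D$. If $t$ is not a crossing, then (5) and (6) give

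$$\Delta W=v\,\Delta x-(u-x)\Delta y+y\,\Delta x+\Delta x\,\Delta y=2y\,\Delta x+\Delta x\,\Delta y,$$

so $e_t=\Delta x_t\,\Delta y_t=O(t^{-2})$. At a crossing we still have $e_t=O(t^{-1})$. It therefore suffices to show that the sum of $1/t$ over the crossings in $T_\delta$ is finite.

Put $\eta=\delta/(4C)$ and take $t\in T_\delta$ with $t\ge1/\eta$. For $s$ in the window $[t,(1+\eta)t]$, inequality (7) places $z_s$ and $z_{s+1}$ in the square $\|z-z_t\|\le\delta/2$. This square contains no point of $Z$, so it misses either the axis or all of the vertical lines.

If it misses the axis, $u_s$ is a constant $u\in\{0,1\}$. Then $x_s$ either stays at $u\notin D$ or moves strictly monotonically, so the window contains at most $2|D|$ crossings. If it misses the vertical lines, $v_s$ is a constant $a_j\ne0$. Then $(s+1)y_{s+1}=sy_s+a_j$, so $sy_s$ is strictly monotone and the window contains at most two crossings.

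Cover $T_\delta\cap[1/\eta,\infty)$ by such windows, starting each one at the first element not yet covered. Their left endpoints grow at least geometrically, and each contains at most $2|D|+2$ crossings. The sum is therefore finite. $\square$

We claim that $W_t$ converges. If not, choose $c<c'$ strictly between its lower and upper limits so that $[c,c']$ misses the finite set $W(Z)$. By continuity of $W$, there is a $\delta>0$ such that $W_t\in[c,c']$ implies $t\in T_\delta$. The sequence descends from above $c'$ to below $c$ infinitely often, with steps tending to zero. So there are arbitrarily late blocks of consecutive times in $T_\delta$ over which it loses at least $(c'-c)/2$. This contradicts (8) and Lemma 2, since $r_t\ge0$.

Next, suppose that $r_t\ge2\varepsilon>0$ for infinitely many $t$. By (7) there is a fixed $\theta>0$ such that, for each of these $t$, we have $r_s\ge\varepsilon$ whenever $t\le s\le(1+\theta)t$. Since $r$ vanishes on $Z$, all these $s$ lie in one set $T_\delta$. By (8) and Lemma 2, $W$ gains at least $2\varepsilon\log(1+\theta)-o(1)$ over each such block, which contradicts its convergence. Hence $r_t\to0$.

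The last two paragraphs of the proof of Theorem 1 now apply. The limit points of $x_t$ form an interval because $\Delta x_t\to0$, so $\mathbf p(t)$ converges to some $\mathbf p^*$. If $j$ is not a best response to $\mathbf p^*$, then $tq_j(t)$ is eventually constant by (1), so $q_j(t)\to0$. Together with $r_t\to0$, this makes every limit point a Nash equilibrium. $\square$
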